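\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\Ch}{\widehat{\mathbf C}}
\newcommand{\E}{\mathbf E}
\newcommand{\dd}{\mathrm d}
\newcommand{\db}{\hat{\mathrm d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
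\newcommand{\bc}{\mathbf c}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Necessary and Sufficient Conditions for the Well-Posedness of Scalar Linear Forward-Backward Doubly Stochastic Systems and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A necessary and sufficient condition is obtained for the $L^2$ well-posedness of fully coupled linear forward-backward doubly stochastic differential equations (FBDSDEs) with scalar unknowns $y,Y$ and Brownian motions of arbitrary dimensions. The coefficients are deterministic and bounded, and the block through which the diffusion terms depend on $(z,Z)$ is constant. No monotonicity or smallness is assumed. The condition concerns a rational Riccati equation on the Riemann sphere whose trajectories may jump along an algebraic correspondence. It also involves two sets determined by the constant block, which we compute when both noises are one-dimensional and when the block is strictly monotone or strictly contractive. We deduce a sharp solvability theorem for nonlinear FBDSDEs with random coefficients, in any dimension, whose nonlinearity lies in a sector between two symmetric linear systems of this kind. In the last section we find the exact horizon below which a linear quadratic doubly stochastic game has a unique open-loop Nash equilibrium for all data, when the coefficients of the free dynamics are scalars and the aggregated weights are simultaneously triangularizable with real spectra.
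\end{abstract}

\section{Introduction}

A maximum principle turns a control problem or a game into a two-point boundary value problem, and it yields a control only if that problem can be solved. For linear ordinary differential equations, solvability is decided by a determinant. For the forward-backward stochastic system
\begin{equation}\label{fbsde}
\begin{cases}
\dd y_t=f(t,y_t,Y_t,Z_t)\,\dd t+g(t,y_t,Y_t,Z_t)\,\dd W_t,& y_0=x,\\
\dd Y_t=-F(t,y_t,Y_t,Z_t)\,\dd t+Z_t\,\dd W_t,& Y_T=h(y_T),
\end{cases}
\end{equation}
Yong \cite{Yong} gave solvability criteria in the linear case and related them to Riccati equations. Peng \cite{Peng} found eigenvalues of stochastic Hamiltonian systems from blow-up times of Riccati equations. Ma, Wu, Zhang and Zhang \cite{MWZZ} developed a general theory for scalar unknowns. A central tool in this work is a relation $Y_t=P_ty_t$, or a nonlinear version of it, with a finite-dimensional process $P$.

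Pardoux and Peng \cite{PP} introduced the backward doubly stochastic differential equation
\begin{equation}\label{bdsde}
Y_t=\eta+\int_t^TF(s,Y_s,Z_s)\,\dd s+\int_t^TG(s,Y_s,Z_s)\,\db B_s-\int_t^TZ_s\,\dd W_s ,
\end{equation}
in which $\db B$ is a backward It\^o differential. Peng and Shi \cite{PS} coupled it to its time reversal:
\begin{equation}\label{fbdsde}
\begin{cases}
\dd y_t=f(t,\xi_t)\,\dd t+g(t,\xi_t)\,\dd W_t-z_t\,\db B_t,& y_0=x,\\
\dd Y_t=-F(t,\xi_t)\,\dd t-G(t,\xi_t)\,\db B_t+Z_t\,\dd W_t,& Y_T=h(y_T),
\end{cases}
\end{equation}
where $\xi=(y,Y,z,Z)$. Their existence theorem rests on the monotonicity of $A=(-F,f,-G,g)$,
\begin{equation}\label{mono}
\langle A(t,\xi)-A(t,\xi'),\xi-\xi'\rangle\le-\mu|\xi-\xi'|^2 ,
\end{equation}
which Zhu, Shi and Gong \cite{ZSG} later weakened. Han, Peng and Wu \cite{HPW} obtained systems of the form \eqref{fbdsde} from the control of \eqref{bdsde}, and Song and Wang \cite{SW} treated a mean-field version. Zhang and Shi \cite{ZS} studied the control of \eqref{fbdsde} itself, with scalar $y,Y$. They also used linear FBDSDEs to describe Nash equilibria of a linear quadratic game, following Hamad\`ene \cite{Ham}; see also Hui and Xiao \cite{HX}.

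The well-posedness results that we know for fully coupled FBDSDEs on arbitrary intervals are sufficient conditions of monotone type. We are not aware of a necessary and sufficient condition, even for scalar linear equations with constant coefficients. The classical method does not apply directly, because the map $y_t\mapsto Y_t$ is an operator on the square integrable functionals of the future of $B$, and in general it is not a multiplication.

In this paper we find such a condition. We consider linear equations \eqref{fbdsde} with scalar $y,Y$, noises of any dimensions $d,l\ge1$, and bounded deterministic coefficients, and we assume that
\begin{equation}\label{S}
S=\begin{pmatrix}g_z&g_Z\\G_z&G_Z\end{pmatrix}
\end{equation}
is constant. A boundary condition is described by a slope $p=Y/y$ on the Riemann sphere, say $\zeta$ at time $0$ and $h$ at time $T$. The usual condition $y_0=x$ corresponds to $\zeta=\infty$. To the equation we attach a rational vector field $V(t,p)$, and to $S$ an algebraic correspondence $\cC$ and two sets $\cA_+,\cA_-$. A \emph{Riccati path} runs backward in time, follows $-\dot p=V(t,p)$, and may jump along $\cC$ at any moment. Theorem \ref{main} states:

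\begin{quote}
The equation is well posed if and only if $\zeta\notin\cA_+$, $h\notin\cA_-$, and, for some $\varepsilon>0$, no Riccati path leads from $(T,h)$ or the $\varepsilon$-neighbourhood of $\cA_+$ to $(0,\zeta)$ or the $\varepsilon$-neighbourhood of $\cA_-$.
\end{quote}

In general $\cA_\pm$ are defined by a sequence of finite matrices. If $S$ is strictly monotone or strictly contractive, they are obtained by iterating $\cC$. If $d=l=1$ and $S$ is real, then either
\begin{equation}\label{hyp}
|g_z+G_Z|<|1+g_zG_Z-g_ZG_z|
\end{equation}
and $\cA_\pm$ are two explicit points, or the equation is ill posed on every interval. Both the jumps and the complex slopes are needed. The system in the example of \cite[Section 4]{ZS} is ill posed exactly when $h$ is one of the Fibonacci ratios $-1,-\frac23,-\frac58,\dots$ or their limit (Example \ref{fib}). A certain real equation is well posed exactly for $T<\pi/4$, and the path responsible is purely imaginary (Example \ref{imag}).

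The main difficulty is that the equation couples every Wiener chaos to both of its neighbours, so it cannot be solved chaos by chaos. We cut the interval at a time $t$. The part before $t$ defines an operator $K$ on functionals of the past of $W$, and the part after $t$ defines an operator $P$ on functionals of the future of $B$. Since $y,Y$ are scalar, $K$ and $P$ act on different tensor factors. The matching condition is then a Sylvester equation, which is solvable when the two spectra are disjoint. Repeating the cut reduces the problem to short intervals, where perturbation theory applies.

Several ingredients come from elsewhere. The fact about Sylvester equations is Rosenblum's \cite{Ros}. The description of multiple Wiener integrals by kernels on finite sets of times is standard in quantum probability \cite{Meyer}. Computing a spectrum by iterating a one-dimensional map is familiar from self-similar operators \cite{BG}. Paths with drift $c/p$ and jumps $p\mapsto\lambda p$ also occur as trajectories of the Az\'ema martingales \cite{Em}. The passage from linear to nonlinear equations follows Dolph \cite{Dolph} and Mawhin \cite{Maw}.

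Section 2 formulates the problem and defines $V$, $\cC$ and $\cA_\pm$. Section 3 contains the gluing lemma and the estimates on short intervals. The criterion is proved in Section 4, where examples are also given. Section 5 applies it to nonlinear equations lying in a symmetric sector, and Section 6 to a class of games.

The exact criterion is for scalar unknowns. For general matrix coefficients $K$ and $P$ do not commute, and we make no claim. Sections 5 and 6 treat vector unknowns in situations that reduce to the scalar case.

\section{Statement of the problem}

Let $T>0$, and let $W$ and $B$ be independent standard Brownian motions in $\R^d$ and $\R^l$. For an interval $I$, let $\cF^W_I$ and $\cF^B_I$ be the completed $\sigma$-fields generated by their increments on $I$, and put
\[
\cF_t=\cF^W_{[0,t]}\vee\cF^B_{[t,T]} .
\]
The space $M^2$ consists of the measurable processes $\phi$ with $\phi_t$ being $\cF_t$-measurable and $\E\int_0^T|\phi_t|^2\dd t<\infty$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. We allow complex values throughout Sections 2--4; this does not affect the well-posedness of a real equation. A dot denotes the bilinear product.

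We use the following results of \cite[Theorem 1.1 and Lemma 1.3]{PP}.

\begin{proposition}\label{pp}
(i) Let $F,G$ be uniformly Lipschitz in $(Y,Z)$ and belong to $M^2$ for fixed $(Y,Z)$. Suppose that $|G(Y,Z)-G(Y',Z')|^2\le c|Y-Y'|^2+c'|Z-Z'|^2$ with $c'<1$. Then \eqref{bdsde} has a unique square integrable solution for every $\eta\in L^2(\cF_T)$. By time reversal, the analogous statement holds for the forward equation with $y_0\in L^2(\cF_0)$.

(ii) If $(y,Y,z,Z)\in M^2$ satisfies the two differential equations in \eqref{fbdsde} with processes $f,g,F,G\in M^2$, then
\begin{equation}\label{ito}
\E[y_T\cdot Y_T]-\E[y_0\cdot Y_0]=\E\int_0^T(f\cdot Y-F\cdot y+g\cdot Z-G\cdot z)\,\dd t .
\end{equation}
\end{proposition}

We identify a line in $\C^2\ni(y,Y)$ with its slope $p=Y/y\in\Ch=\C\cup\{\infty\}$, and give $\Ch$ the metric $|\dd p|/(1+|p|^2)$. We write $e_p$ for a unit vector on the line and $\ell_p$ for a linear functional of norm one that vanishes on it. Given $\zeta,h\in\Ch$, we study
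\begin{equation}\label{lin}
\begin{cases}
\dd y_t=(f+f_0)\,\dd t+(g+g_0)\cdot\dd W_t-z_t\cdot\db B_t,\\
\dd Y_t=-(F+F_0)\,\dd t-(G+G_0)\cdot\db B_t+Z_t\cdot\dd W_t,\\
\ell_\zeta X_0=\eta_0,\qquad \ell_hX_T=\eta_T,\qquad X=(y,Y).
\end{cases}
\end{equation}
Here $y,Y,f,F\in\C$, $\ z,G\in\C^l$ and $Z,g\in\C^d$. Each $\Xi\in\{f,F,g,G\}$ is linear:
\[
\Xi=\Xi_y(t)y+\Xi_Y(t)Y+\Xi_z(t)z+\Xi_Z(t)Z .
\]
We assume:

\begin{enumerate}
\item[(H1)] The coefficients are deterministic, bounded and measurable.
\item[(H2)] The matrix $S$ in \eqref{S} does not depend on $t$.
\end{enumerate}

The coefficients outside $S$ are called lower order.

\begin{definition}
Equation \eqref{lin} is \emph{well posed} if it has a unique solution $(y,Y,z,Z)\in M^2$ for all $(f_0,F_0,g_0,G_0)\in M^2$, $\eta_0\in L^2(\cF_0)$ and $\eta_T\in L^2(\cF_T)$.
\end{definition}

We now introduce the objects in the criterion. For $\gamma=(\gamma^1,\gamma^2)\in\C^2\otimes\C^l$ and $\beta=(\beta^1,\beta^2)\in\C^2\otimes\C^d$, define the \emph{defect}
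\[
D(\gamma,\beta)=\binom{\beta^1}{\gamma^2}-S\binom{\gamma^1}{\beta^2}\in\C^d\times\C^l .
\]
We say that $p$ can \emph{jump} to $p'$, and write $(p',p)\in\cC$ or $p'\in\cC(p)$, if
\begin{equation}\label{jump}
D(e_{p'}\otimes\vartheta,\ e_p\otimes\theta)=0\quad\text{for some }(\theta,\vartheta)\in(\C^d\times\C^l)\setminus\{0\}.
\end{equation}
This is a closed relation on $\Ch$. For finite slopes it means that $\det\mathsf M(p',p)=0$, where
\[
\mathsf M(p',p)=\begin{pmatrix}I_d-p\,g_Z&-g_z\\-p\,G_Z&p'I_l-G_z\end{pmatrix}.
\]
Its powers are denoted by $\cC^N$, with $\cC^0$ the diagonal.

A \emph{chain} of length $N\ge0$ is a sequence $x=(x_0,\dots,x_N)$ with
\[
x_k\in\C^2\otimes(\C^d)^{\otimes k}\otimes(\C^l)^{\otimes(N-k)} .
\]
The spaces of $x_{k-1}$ and $x_k$ differ only in the $k$th noise factor. We let $D$ act on $\C^2$ and that factor, and put $Dx=(D(x_{k-1},x_k))_{1\le k\le N}$. All norms are Euclidean.

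\begin{definition}\label{defA}
The set $\cA_+$ consists of the slopes $\zeta$ for which no constant $C$ satisfies
\begin{equation}\label{Aplus}
|x|^2\le C\big(|Dx|^2+|\ell_\zeta x_0|^2+|x_N|^2\big)
\end{equation}
for all $N$ and all chains $x$ of length $N$. The set $\cA_-$ consists of the slopes $p$ for which, likewise, no constant satisfies
\begin{equation}\label{Aminus}
|x|^2\le C\big(|Dx|^2+|x_0|^2+|\ell_px_N|^2\big).
\end{equation}
We put $\cO=\Ch\setminus(\cA_+\cup\cA_-)$, and denote by $\cN^\varepsilon_\pm$ the open $\varepsilon$-neighbourhoods of $\cA_\pm$.
\end{definition}

Next, let $(y,Y)\ne0$ have a slope $p$ with $p\notin\cC(p)$. By \eqref{jump}, the square linear system
\begin{equation}\label{theta}
g(t,y,Y,y\vartheta,Y\theta)=y\theta,\qquad G(t,y,Y,y\vartheta,Y\theta)=Y\vartheta
\end{equation}
has a unique solution $(\theta,\vartheta)$. It depends only on $t$ and $p$. The homogeneous differential equation
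\begin{equation}\label{ode}
\dot y=f(t,y,Y,y\vartheta,Y\theta),\qquad \dot Y=-F(t,y,Y,y\vartheta,Y\theta)
\end{equation}
therefore induces an equation for the slope. For finite $p$ it reads
\begin{equation}\label{ric}
-\dot p=V(t,p):=(F+pf)(t,1,p,\vartheta,p\theta),\qquad
\binom\theta\vartheta=\mathsf M(p,p)^{-1}\binom{g_y+pg_Y}{G_y+pG_Y}.
\end{equation}
Suppose that neither $\cA_+$ nor $\cA_-$ is the whole sphere. Lemma \ref{attr} will show that $\cO$ is then open and that $p\notin\cC(p)$ on $\cO$. So \eqref{ric} is given on $\cO$ by a holomorphic vector field that is locally bounded, uniformly in $t$.

\begin{definition}
A \emph{Riccati path} consists of times $T\ge\tau_0\ge\tau_1\ge\dots\ge\tau_{m+1}\ge0$ and solutions $p_i:[\tau_{i+1},\tau_i]\to\cO$ of \eqref{ric}, $0\le i\le m$, such that $p_i(\tau_i)\in\cC(p_{i-1}(\tau_i))$ for $1\le i\le m$. It \emph{starts} at $(\tau_0,p_0(\tau_0))$ and \emph{ends} at $(\tau_{m+1},p_m(\tau_{m+1}))$.
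\end{definition}

Several jumps may occur at the same time.

\section{Gluing of boundary problems and short-time estimates}

We treat intervals and chains together. A \emph{cell} $\ba$ consists of complex Hilbert spaces $\cU,\cV,\cL,\cR$, with $\cL,\cR\neq\{0\}$, and bounded operators
\[
\Lambda:\cU\to\cV,\qquad \pi_-:\cU\to\C^2\otimes\cL,\qquad \pi_+:\cU\to\C^2\otimes\cR .
\]
These are the equation, the left trace and the right trace. A pair $(\zeta,p)$ is \emph{regular} if $(\Lambda,\ell_\zeta\pi_-,\ell_p\pi_+)$ is an isomorphism of $\cU$ onto $\cV\oplus\cL\oplus\cR$. The other pairs form a closed set $\Res(\ba)\subset\Ch\times\Ch$, the \emph{resonance set}.

The \emph{concatenation} $\ba*\bb$ has as unknowns the pairs
\[
(U,U')\in(\cU_\ba\otimes\cL_\bb)\oplus(\cR_\ba\otimes\cU_\bb)
\quad\text{with}\quad \pi_+U=\pi_-U'\ \text{ in }\C^2\otimes\cR_\ba\otimes\cL_\bb .
\]
Its equation is $(\Lambda_\ba U,\Lambda_\bb U')$, and its traces are $\pi_-U$ and $\pi_+U'$. Each operator acts as the identity on the additional factor. We identify cells that differ by equivalent norms.

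\begin{lemma}[Gluing]\label{glue}
If $(\zeta,p)\in\Res(\ba*\bb)$, then there is $q\in\Ch$ with $(\zeta,q)\in\Res(\ba)$ and $(q,p)\in\Res(\bb)$.
\end{lemma}

\begin{proof}
Let $\Sigma=\{q:(\zeta,q)\in\Res(\ba)\}$ and $\Sigma'=\{q:(q,p)\in\Res(\bb)\}$.

Suppose that $q_0\notin\Sigma$, and choose coordinates $(y,Y)$ on $\C^2$ in which $q_0=\infty$. For given interior and left data, the solutions in $\ba$ are parametrized by the component $y\in\cR_\ba$ of the right trace. The other component is $Y=Ky+Y^0$, where $K$ is bounded and $Y^0$ depends only on the data. Hence $(\zeta,q)$, with $q$ finite, is regular exactly when $K-q$ is invertible. So $\Sigma$ is the spectrum $\sigma(K)$. In particular $\Sigma$ is never empty. The same holds for $\Sigma'$, with an operator $P$ on $\cL_\bb$.

Assume that the nonempty closed sets $\Sigma,\Sigma'$ are disjoint. Since $\Ch$ is connected, we can choose $q_0$ outside both. The problem for $\ba*\bb$ is then equivalent to the equation
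\[
(K\otimes1-1\otimes P)\,y=\text{a given element of }\cR_\ba\otimes\cL_\bb
\]
for the value of $y$ at the junction. The two operators commute, so the spectrum of their difference lies in $\sigma(K)-\sigma(P)$, which does not contain $0$. Thus $(\zeta,p)$ is regular.
\end{proof}

Let $\bc^N$ be the cell of chains of length $N$, with equation $D$ and traces $x_0,x_N$. Its boundary problem has $2\sum_{k=0}^Nd^kl^{N-k}$ unknowns and the same number of equations. Let $\bc^{\ge m}=\bigoplus_{N\ge m}\bc^N$. We have $\bc^{N+1}=\bc^1*\bc^N$ and $\bc^{\ge m+1}=\bc^1*\bc^{\ge m}$. Also $\Res(\bc^0)=\cC^0$ and $\Res(\bc^1)=\cC$, so Lemma \ref{glue} gives
\begin{equation}\label{rescN}
\Res(\bc^N)\subset\cC^N .
\end{equation}

If a chain $x'$ ends with $e_q\otimes u'$ and a chain $x$ begins with $e_q\otimes u$, their \emph{product} is the chain $(x'\otimes u,\ u'\otimes x)$, with the common entry written once. Its squared defect is $|u|^2|Dx'|^2+|u'|^2|Dx|^2$. A \emph{right tail} at $a$ is a chain with $x_0=e_a\otimes u$, $|u|=1$, and $x_N=0$. A \emph{left tail} is defined with the two ends interchanged.

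\begin{lemma}\label{attr}
Assume that $\cA_+\ne\Ch$ and $\cA_-\ne\Ch$.
\begin{enumerate}
\item[(i)] A slope lies in $\cA_+$ (in $\cA_-$) if and only if it has right (left) tails of arbitrarily small defect.
\item[(ii)] The sets $\cA_\pm$ are closed and disjoint, $\cC(\cA_+)=\cA_+$ and $\cC^{-1}(\cA_-)=\cA_-$. For a jump between points of $\cO$, both $\theta$ and $\vartheta$ in \eqref{jump} are nonzero.
\item[(iii)] Let $K_1\subset\Ch\setminus\cA_+$ and $K_2\subset\Ch\setminus\cA_-$ be compact. There is $m\geq1$ such that $K_1\times K_2$ meets neither $\Res(\bc^{\ge m})$ nor any $\cC^N$ with $N\ge m$. In particular, $p\notin\cC^N(p)$ for $p\in\cO$ and $N\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statements about $\cA_-$ are symmetric to those about $\cA_+$. The estimates \eqref{Aplus} and \eqref{Aminus} persist under small changes of the slope, with locally uniform constants. So $\cA_\pm$ are closed. They also persist when chains are tensored with a Hilbert space.

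Let $(\zeta,p)\in K_1\times K_2$. In a chain $x$ of length $N$, choose $k$ with $|x_k|^2\le|x|^2/(N+1)$. Apply \eqref{Aplus} to $(x_0,\dots,x_k)$ and \eqref{Aminus} to $(x_k,\dots,x_N)$. For large $N$ the term $|x_k|^2$ is absorbed, and
\[
|x|^2\le C\big(|Dx|^2+|\ell_\zeta x_0|^2+|\ell_px_N|^2\big).
\]
The systems are square, so they have uniformly bounded inverses. This proves the part of (iii) concerning $\bc^{\ge m}$.

Since $\cA_+\neq\Ch$, all chains satisfy
\begin{equation}\label{interior}
|x|^2\le C\big(|Dx|^2+|x_0|^2+|x_N|^2\big).
\end{equation}
If $a\in\cA_+$, there are chains with $|x|=1$ and $|Dx|+|\ell_ax_0|+|x_N|\to0$. By \eqref{interior}, $|x_0|$ stays away from zero. Replace $x_N$ by $0$, project $x_0$ onto the line $a$, and rescale. This gives the tails in (i). The converse is immediate from \eqref{Aplus}.

If a slope belonged to both sets, the product of a left and a right tail would contradict \eqref{interior}. If $a\in\cA_+$ and $a'\in\cC(a)$, the product of the chain \eqref{jump} with right tails at $a$ violates \eqref{Aplus} at $a'$. Hence $\cC(\cA_+)\subset\cA_+$. If $\theta=0$ in \eqref{jump}, that chain itself shows that $p'\in\cA_+$. If $\vartheta=0$, it shows that $p\in\cA_-$.

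Consider $N$ successive jumps from $p\in K_2$ to $\zeta\in K_1$. By the inclusions just proved, every point visited lies in $\cO$. The product of the corresponding chains \eqref{jump} is therefore nonzero, and $(\zeta,p)\in\Res(\bc^N)$. Thus $N<m$. A periodic point in $\cO$ would give arbitrarily large such $N$, so (iii) is proved.

Finally, let $\zeta\notin\cC(\cA_+)$ and $p\notin\cA_-$. Apply (iii) to $K_1=\cC^{-1}(\zeta)$ and $K_2=\{p\}$. By Lemma \ref{glue}, $(\zeta,p)$ is regular for $\bc^1*\bc^{\ge m}$, so \eqref{Aplus} holds at $\zeta$ for $N>m$. A right tail can be lengthened without changing its defect, by tensoring it with a unit vector and appending zeros. Hence $\zeta\notin\cA_+$ by (i).
\end{proof}

We turn to intervals. For $I=[s,t]\subset[0,T]$ and $r\in I$, put $\cF^I_r=\cF^W_{[s,r]}\vee\cF^B_{[r,t]}$. Let $\cU_I$ be the Hilbert space of $\C^2$-valued It\^o processes
\begin{equation}\label{itoproc}
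X_r=X_s+\int_s^r\alpha_u\,\dd u+\int_s^r\beta_u\,\dd W_u-\int_s^r\gamma_u\,\db B_u
\end{equation}
for which $X_r,\alpha_r,\beta_r,\gamma_r$ are $\cF^I_r$-measurable and
\[
\|X\|_{\cU_I}^2=\E|X_s|^2+\E\int_I\big(|I|\,|\alpha|^2+|\beta|^2+|\gamma|^2\big)\dd u<\infty .
\]
We set $(y,Y)=X$, $z=\gamma^1$ and $Z=\beta^2$. The \emph{residual} of $X$ is
\[
\Lambda_IX=(f_0,F_0,g_0,G_0)=(\alpha^1-f,\ -\alpha^2-F,\ \beta^1-g,\ \gamma^2-G).
\]
It lies in the space $\cV_I$ of $\cF^I_r$-measurable processes with squared norm
\[
\E\int_I\big(|I|\,|(f_0,F_0)|^2+|(g_0,G_0)|^2\big)\dd u .
\]
Together with $\cL_I=L^2(\cF^B_I)$, $\cR_I=L^2(\cF^W_I)$ and the traces $X_s,X_t$, this defines a cell $\ba_I$. By the open mapping theorem, \eqref{lin} is well posed if and only if $(\zeta,h)$ is regular for $\ba_{[0,T]}$.

Let $I'$ be an interval that begins where $I$ ends. Passing to $I\cup I'$ enlarges $\cF^I_r$ by the independent $\sigma$-field $\cF^B_{I'}$, and $\cF^{I'}_r$ by the independent $\sigma$-field $\cF^W_I$. The coefficients are deterministic, so expansion in orthonormal bases of $\cL_{I'}$ and $\cR_I$ gives
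\begin{equation}\label{concat}
\ba_{I\cup I'}=\ba_I*\ba_{I'} .
\end{equation}

Let $\ba^0_I$, with equation $\Lambda^0_I$, be the cell obtained by deleting all lower order coefficients. By Brownian scaling and (H2), the cells $\ba^0_I$ are unitarily equivalent to each other. Since $\sup_r\|X_r\|\le C\|X\|_{\cU_I}$, our choice of norms gives
\begin{equation}\label{small}
\|\Lambda_I-\Lambda^0_I\|\le C|I|^{1/2}.
\end{equation}

\begin{lemma}\label{chaos}
Let $\Delta_N=\{s<\tau_1<\dots<\tau_N<t\}$, with $L^2(\Delta_0)=\C$. The Wiener chaos expansion identifies the part of $\ba^0_I$ on which $\alpha=0$ with $\bigoplus_{N\ge0}L^2(\Delta_N)\otimes\bc^N$. Consequently $\Res(\ba^0_I)=\Res(\bc^{\ge0})$.
\end{lemma}

\begin{proof}
An element of $L^2(\cF^I_r)$ is a sum of multiple integrals over $\Delta_N$ against
\[
\dd W_{\tau_1}\cdots\dd W_{\tau_k}\,\dd B_{\tau_{k+1}}\cdots\dd B_{\tau_N},
\]
where $k$ is determined by $\tau_k<r<\tau_{k+1}$. Write $X_r(\tau)$, $\alpha_r(\tau)$ and so on for the kernels.

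Fix $N$ and $k$, and compare the coefficients of the displayed differential in \eqref{itoproc}. The forward integral contributes $\beta_{\tau_k}(\tau\setminus\tau_k)$ when $r>\tau_k$; for $k=0$ this is replaced by $X_s(\tau)$. The backward integral contributes $-\gamma_{\tau_{k+1}}(\tau\setminus\tau_{k+1})$ when $r>\tau_{k+1}$. The drift contributes the integral of $\alpha_u(\tau)$ over $(\tau_k,\tau_{k+1})\cap(s,r)$. Measurability of $X_r$ means exactly that the sum vanishes for $r>\tau_{k+1}$.

So \eqref{itoproc} is equivalent to the following. Between consecutive points of $\tau$, the kernel $X_r(\tau)$ has derivative $\alpha_r(\tau)$, and
\[
X_{\tau_k-}(\tau)=\gamma_{\tau_k}(\tau\setminus\tau_k),\qquad X_{\tau_k+}(\tau)=\beta_{\tau_k}(\tau\setminus\tau_k).
\]
If $\alpha=0$, the successive values of $X_r(\tau)$ form a chain $x(\tau)$, and every square integrable family of chains occurs. The kernels of $X_s$, $X_t$ and $(g_0,G_0)$ are $x_0(\tau)$, $x_N(\tau)$ and $Dx(\tau)$. Moreover,
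\begin{equation}\label{iso}
\E\int_I|\beta|^2\dd u=\sum_N\int_{\Delta_N}\sum_{k\ge1}|x_k|^2\dd\tau,\qquad
\E\int_I|\gamma|^2\dd u=\sum_N\int_{\Delta_N}\sum_{k<N}|x_k|^2\dd\tau .
\end{equation}
This proves the first assertion.

In $\ba^0_I$ the drift $\alpha$ is prescribed by the data. By Proposition \ref{pp}, every prescribed drift belongs to some element of $\cU_I$. Subtracting that element reduces the boundary problem to the case $\alpha=0$.
\end{proof}

Two kinds of elements of $\cU_I$ will serve as building blocks.

For a chain $x$ of length $N$, the \emph{chain block} is the process with $\alpha=0$ and constant kernel $|\Delta_N|^{-1/2}x$ on $\Delta_N$. Its traces have norms $|x_0|$ and $|x_N|$, and $\|X_r\|\le|x|$. Its residual satisfies
\begin{equation}\label{blockres}
\int_I\|(f_0,F_0)\|\,\dd u+\Big(\E\int_I|(g_0,G_0)|^2\dd u\Big)^{1/2}\le|Dx|+C|I|^{1/2}|x| .
\end{equation}

For a solution $p:I\to\cO$ of \eqref{ric}, take a nonzero solution $\mathsf x(r)$ of \eqref{ode} with slope $p(r)$. The \emph{exponential block} is
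\begin{equation}\label{expo}
X_r=\mathsf x(r)\exp\Big(\int_s^r\theta\cdot\dd W-\frac12\int_s^r\theta\cdot\theta\,\dd u+\int_r^t\vartheta\cdot\dd B-\frac12\int_r^t\vartheta\cdot\vartheta\,\dd u\Big).
\end{equation}
For this process $\beta=X\otimes\theta$ and $\gamma=X\otimes\vartheta$. Thus \eqref{theta} and \eqref{ode} say that $\Lambda_IX=0$. In particular,
\begin{equation}\label{flowres}
(p(s),p(t))\in\Res(\ba_I).
\end{equation}

The next lemma shows that, away from $\cA_\pm$, every other resonance of a short interval is close to a sequence of jumps.

\begin{lemma}\label{short}
Assume (H1), (H2), and let $K_1,K_2,m$ be as in Lemma \ref{attr}(iii). There is a compact set $K_0\subset\cO$ with the following property. For each $\omega>0$ there is $\delta>0$ such that, whenever $|I|\le\delta$ and $(p',p)\in\Res(\ba_I)\cap(K_1\times K_2)$, one of the following holds:
\begin{enumerate}
\item[(a)] a solution $I\to K_0$ of \eqref{ric} equals $p$ at the right endpoint and $p'$ at the left endpoint;
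\item[(b)] $(p',p)$ is within distance $\omega$ of $\cC^N\cap(K_1\times K_2)$ for some $1\le N<m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemmas \ref{attr} and \ref{chaos} and by \eqref{rescN}, the resonances of $\ba^0_I$ in $K_1\times K_2$ lie in the closed set $\bigcup_{0\le N<m}\cC^N$. By \eqref{small}, a compact set of regular pairs for $\ba^0_I$ is regular for $\ba_I$ when $|I|$ is small. It remains to consider pairs close to $(p_*,p_*)$, where $p_*$ lies in the compact set $K_1\cap K_2\subset\cO$. By a finite covering, it suffices to prove (a) near one such point.

By Lemma \ref{attr}(iii) and \eqref{rescN}, $(p_*,p_*)$ is regular for $\bc^{\ge1}$. Hence $(q_0,p_*)$ is regular for $\ba^0_I$ if $q_0\ne p_*$ is close to $p_*$. Fix such a $q_0$, and use coordinates in which $q_0=\infty$.

As in Lemma \ref{glue}, the slopes $p'$ with $(p',p_*)\in\Res(\ba^0_I)$ form the spectrum of a bounded operator $P^0$ on $\cL_I$. By Lemma \ref{chaos}, $P^0$ preserves each chaos and equals $p_*$ on the constants. On their orthogonal complement $P^0-p_*$ is invertible. So $p_*$ is an isolated eigenvalue of algebraic multiplicity one.

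For $p$ near $p_*$ and $|I|$ small, the corresponding operator $P_I(p)$ for $\ba_I$ is defined. By \eqref{small},
\[
\|P_I(p)-P^0\|\le C\big(|I|^{1/2}+|p-p_*|\big).
\]
By the stability of Riesz projections \cite[Chapter IV, \S3]{Kato}, $P_I(p)$ has exactly one spectral point in a fixed small disc about $p_*$. The solution of \eqref{ric} with terminal value $p$ stays in this disc. By \eqref{flowres}, its value at the left endpoint is that spectral point.
\end{proof}

To prove necessity we need to test the equation on processes with jumps. Call $X$ \emph{piecewise It\^o} if it is $\cF_t$-measurable and has the form \eqref{itoproc}, with integrands in $M^2$, on each interval of a finite partition of $[0,T]$. Its residual is defined on each piece. Let $J_i$ be its jumps at the partition points, and put
\[
\|X\|_*^2=\sup_t\E|X_t|^2+\E\int_0^T(|\beta|^2+|\gamma|^2)\,\dd t .
\]

\begin{lemma}\label{robust}
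Assume (H1), and suppose that
\begin{equation}\label{apriori}
\|X\|_{\cU_{[0,T]}}\le C\big(\|\Lambda_{[0,T]}X\|_{\cV_{[0,T]}}+\|\ell_\zeta X_0\|+\|\ell_hX_T\|\big)\quad\text{for all }X\in\cU_{[0,T]} .
\end{equation}
Then, with a constant independent of the partition, every piecewise It\^o process satisfies
\begin{equation}\label{rob}
\|X\|_*\le C\Big(\int_0^T\|(f_0,F_0)\|\,\dd t+\|(g_0,G_0)\|_{M^2}+\|\ell_\zeta X_0\|+\|\ell_hX_T\|+\sum_i\|J_i\|\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $J\in L^2(\cF_\tau;\C^2)$, put $R^{\tau,J}_t=1_{\{t\ge\tau\}}\E[J\mid\cF_t]$. By backward martingale representation, this is an It\^o process on $[\tau,T]$ with $\alpha=\beta=0$, and $\|R^{\tau,J}\|_*\le2\|J\|$. Let $\tau_i$ be the jump times, and set
\[
R=\sum_iR^{\tau_i,J_i}+\int_0^TR^{\tau,(f_0,-F_0)_\tau}\,\dd\tau .
\]
By Minkowski's inequality, $\|R\|_*\le2\sum_i\|J_i\|+2\int_0^T\|(f_0,F_0)\|\dd t$. The process $X-R$ belongs to $\cU_{[0,T]}$. Its residual differs from $(0,0,g_0,G_0)$ by at most $C\|R\|_*$ in $M^2$, and its traces differ from those of $X$ by at most $\|R\|_*$. Apply \eqref{apriori} to $X-R$.
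\end{proof}

\section{The criterion for well-posedness}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (H1) and (H2), and let $\zeta,h\in\Ch$. The following are equivalent.
\begin{enumerate}
\item[(a)] The scalar linear FBDSDE \eqref{lin} is well posed.
\item[(b)] The a priori estimate \eqref{apriori} holds.
\item[(c)] We have $\zeta\notin\cA_+$ and $h\notin\cA_-$, and for some $\varepsilon>0$ no Riccati path
\begin{equation}\label{ends}
\text{starts in }\{(T,h)\}\cup\big([0,T]\times\cN^\varepsilon_+\big)\ \text{ and ends in }\{(0,\zeta)\}\cup\big([0,T]\times\cN^\varepsilon_-\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The open mapping theorem shows that (a) implies (b).

\medskip\noindent\emph{(b) implies (c).}
Place the block of an arbitrary chain $x$ on $[0,\delta]$ and extend it by zero. By \eqref{iso}, its norm $\|\cdot\|_*$ is at least $|x|$. So \eqref{rob} and \eqref{blockres} give
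\[
|x|\le C\big(|Dx|+|\ell_\zeta x_0|+|x_N|+\sqrt\delta\,|x|\big).
\]
Letting $\delta\to0$ shows that $\zeta\notin\cA_+$. In the same way $h\notin\cA_-$. Thus Lemma \ref{attr} applies.

Suppose that a Riccati path satisfies \eqref{ends}. We turn it into a finite sequence of blocks.
\begin{itemize}
\item To each arc of positive duration we assign an exponential block.
\item To each jump we assign the block of the chain \eqref{jump}.
\item If the path does not start at $(T,h)$, its initial slope is within $\varepsilon$ of some $a_+\in\cA_+$. We add on the right the block of a right tail at $a_+$ with defect at most $\varepsilon$.
\item If the path does not end at $(0,\zeta)$, we similarly add on the left the block of a left tail at a nearby $a_-\in\cA_-$.
\end{itemize}
Each chain block receives an interval of length $\delta$. The chain blocks belonging to the same time are placed next to each other, in the order of the path, on a subinterval of $[0,T]$ containing that time. The adjacent arcs are shortened accordingly. For small $\delta$ we obtain blocks $X^1,\dots,X^n$ on consecutive intervals $I_1,\dots,I_n$.

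The left and right traces of $X^i$ have the form $e_i^-\lambda_i$ and $e_i^+\rho_i$, with unit vectors $e_i^\pm\in\C^2$, $\lambda_i\in\cL_{I_i}$ and $\rho_i\in\cR_{I_i}$. Define
\[
X=\rho_1\cdots\rho_{i-1}\,X^i\,\lambda_{i+1}\cdots\lambda_n\quad\text{on }I_i ,
\]
and $X=0$ outside these intervals. This is a piecewise It\^o process. The factors are independent, so their norms multiply. Between $I_i$ and $I_{i+1}$ the jump of $X$ is
\[
(e_{i+1}^--e_i^+)\,\rho_1\cdots\rho_i\,\lambda_{i+1}\cdots\lambda_n .
\]
We choose the phases of $e^\pm_i$ to minimize these differences. They are then $o(1)$ as $\delta\to0$, except next to a tail, where they are at most $C\varepsilon+o(1)$. There is no jump at the outer end of a tail. The boundary errors are $o(1)$.

Let $n_+$ and $n_-$ be the limits, as $\delta\to0$, of $\|X_t\|$ at the two ends of the part that corresponds to the path. They are positive. Indeed, exponential blocks do not vanish, the inner traces of tails have norm one, and both ends of each jump chain are nonzero by Lemma \ref{attr}(ii).

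By \eqref{blockres}, the residual terms in \eqref{rob} are $o(1)$ outside the tails. On the tails they are at most $\varepsilon n_\pm+o(1)$. Letting $\delta\to0$ in \eqref{rob} yields
\[
\max(n_+,n_-)\le C\varepsilon\,(n_++n_-),
\]
where $C$ does not depend on the path. This is impossible if $2C\varepsilon<1$.

\medskip\noindent\emph{(c) implies (a).}
Suppose that $\zeta\notin\cA_+$ and $h\notin\cA_-$, but $(\zeta,h)\in\Res(\ba_{[0,T]})$. Take any $\varepsilon$ so small that $\cN^\varepsilon_+$ and $\cN^\varepsilon_-$ are disjoint, $\zeta\notin\cN^\varepsilon_+$ and $h\notin\cN^\varepsilon_-$. We shall construct a path that satisfies \eqref{ends} with $2\varepsilon$. Put $K_1=\Ch\setminus\cN^\varepsilon_+$ and $K_2=\Ch\setminus\cN^\varepsilon_-$, and take $m$ from Lemma \ref{attr}(iii).

Divide $[0,T]$ into $n$ equal intervals $I_1,\dots,I_n$. By \eqref{concat} and Lemma \ref{glue}, there are slopes
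\[
q_0=\zeta,\ q_1,\ \dots,\ q_n=h\qquad\text{with }(q_{j-1},q_j)\in\Res(\ba_{I_j}).
\]
Let $j_1$ be the least index with $q_j\in\cN^\varepsilon_+$, or $n$ if there is none. Let $j_0$ be the greatest index $j\le j_1$ with $q_j\in\cN^\varepsilon_-$, or $0$ if there is none. Then $j_0<j_1$, and
\[
(q_{j-1},q_j)\in K_1\times K_2\qquad\text{for }j_0<j\le j_1 .
\]
By Lemma \ref{short}, there are numbers $\omega_n\to0$ such that each of these steps is of one of two kinds. Either it follows \eqref{ric} exactly inside $K_0$, or it is within $\omega_n$ of $\cC^N$ for some $1\le N<m$. Call the steps that are not of the first kind \emph{jump steps}.

The number of jump steps is bounded as $n\to\infty$. Otherwise, along a subsequence, $m$ successive jump steps would lie in a time interval whose length tends to zero. The vector field is bounded on $K_0$, so the displacements between them would tend to zero. In the limit, at least $m$ exact jumps would lead from a point of $K_2$ to a point of $K_1$. This contradicts Lemma \ref{attr}(iii).

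Pass to a subsequence along which the number of jump steps and their exponents $N$ are constant, and along which the times and endpoints of all pieces converge. The arcs converge to solutions of \eqref{ric} in $K_0$. Each jump step converges to $N$ simultaneous jumps from a point of $K_2$ to a point of $K_1$. By Lemma \ref{attr}(ii), all the slopes visited in these jumps lie in $\cO$. The limit is therefore a Riccati path. It starts at $(T,h)$ or in the closure of $\cN^\varepsilon_+$, and it ends at $(0,\zeta)$ or in the closure of $\cN^\varepsilon_-$. Since $\varepsilon$ was arbitrarily small, (c) fails.
\end{proof}

We next compute $\cA_\pm$ in the main cases. A Hermitian form $Q$ on $\C^2$ is extended to $\C^2\otimes\C^k$ by summing over components.

\begin{proposition}\label{compute}
(i) Suppose that a Hermitian form $Q$ of signature $(1,1)$ satisfies
\begin{equation}\label{Q}
Q(\beta)<Q(\gamma)\quad\text{whenever }D(\gamma,\beta)=0,\ (\gamma,\beta)\neq0 .
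\end{equation}
Let $\mathbf D_\pm=\{p:\pm Q(e_p)\ge0\}$. Then $\cA_+\cap\mathbf D_-=\cA_-\cap\mathbf D_+=\emptyset$, and
\[
\cA_+=\bigcap_{N\ge0}\cC^N(\mathbf D_+),\qquad \cA_-=\bigcap_{N\ge0}\cC^{-N}(\mathbf D_-).
\]

(ii) Let $d=l=1$ and
\[
\chi(w)=G_Zw^2-(1+g_zG_Z-g_ZG_z)\,w+g_z .
\]
Suppose that $\chi$ has no zero on the unit circle and exactly one zero, counted with multiplicity, inside it. Then a linear change of coordinates in $\C^2$ gives $\cA_+=\{0\}$, $\cA_-=\{\infty\}$ and $\cC(p)=\{\lambda p\}$ for finite $p$, where $|\lambda|<1$. In all other cases $\cA_+$ or $\cA_-$ is the whole sphere, and \eqref{lin} is ill posed for all $T,\zeta,h$ and all lower order coefficients. For real $S$, the first case occurs exactly when \eqref{hyp} holds.
\end{proposition}

Condition \eqref{Q} holds with $Q=|y|^2-|Y|^2$ if $\|S\|<1$. It holds with $Q=\pm2\re(y\overline Y)$ if the $(z,Z)$ block alone satisfies \eqref{mono} or the opposite monotonicity condition.

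\begin{proof}
(i) By \eqref{Q} and finite dimensionality, there are $\mu>0$ and $C$ such that, for all $\gamma,\beta$,
\[
Q(\beta)-Q(\gamma)+\mu(|\beta|^2+|\gamma|^2)\le C|D(\gamma,\beta)|^2 .
\]
Summing along a chain of length $N\ge1$ gives $\mu|x|^2\le C|Dx|^2+Q(x_0)-Q(x_N)$. If $\zeta\in\mathbf D_-$, then $Q(x_0)\le C|\ell_\zeta x_0|\,|x_0|$, and \eqref{Aplus} follows. Symmetrically, \eqref{Aminus} holds on $\mathbf D_+$.

Lemma \ref{attr}(ii) now gives $\cA_+=\cC^N(\cA_+)\subset\cC^N(\mathbf D_+)$. Lemma \ref{attr}(iii), with $K_2=\mathbf D_+$, shows that any slope outside $\cA_+$ lies outside $\cC^N(\mathbf D_+)$ for large $N$. The argument for $\cA_-$ is the same.

(ii) A determinant computation shows that $D(e,we)=0$ for some $e\neq0$ exactly when $\chi(w)=0$. Similarly, $D(we,e)=0$ for some $e\ne0$ exactly when $w$ is a zero of the reversed polynomial $w^2\chi(1/w)$.

In the first case we therefore have $D(e_1,w_1e_1)=D(w_2e_2,e_2)=0$ with $|w_1|,|w_2|<1$. The vectors $e_1,e_2$ are independent; otherwise $D(e_1,we_1)=0$ for all $w$, and $\chi\equiv0$. These two solutions span the kernel of $D$. Hence \eqref{Q} holds for $Q(c_1e_1+c_2e_2)=|c_1|^2-|c_2|^2$. In terms of the slope $c_2/c_1$, a finite $p$ jumps only to $w_1w_2p$, and the inverse relation has the same form in the variable $1/p$. Now apply (i).

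There are three other cases. If $\chi(w)=0$ with $|w|=1$, the chains $x_k=w^ke$ violate \eqref{Aplus} for every $\zeta$. If $\chi$ has two zeros in the open disc, then $G_Z\ne0$, and the kernel of $D$ is a graph $\beta=M\gamma$ where $M$ has spectral radius less than one. The chains $x_k=M^ke_\zeta$ show that $\cA_+=\Ch$. If $\chi$ has no zero in the closed disc, then $g_z\neq0$, and the symmetric argument gives $\cA_-=\Ch$.

For real $S$, the first case is equivalent to $\chi(1)\chi(-1)<0$, which is \eqref{hyp}.
\end{proof}

We close the section with two examples in which $d=l=1$ and $y_0$ is prescribed. Source terms are omitted from the notation.

\begin{example}\label{fib}
The example in \cite[Section 4]{ZS} has the dynamics
\[
\dd y_t=(z_t-Z_t)\,\dd W_t-z_t\,\db B_t,\qquad \dd Y_t=-(z_t+Z_t)\,\db B_t+Z_t\,\dd W_t .
\]
Impose $Y_T=hy_T+\eta$ with $h\in\R$. Here $V=0$ and $\cC(p)=(2p+1)/(p+1)$, so $\cA_\pm=\{(1\pm\sqrt5)/2\}$. Riccati paths are pieces of orbits of this M\"obius map. By Theorem \ref{main}, the equation is ill posed exactly when $h\in\cA_-$ or the orbit of $h$ reaches $\infty$. So, for every $T$, it is well posed if and only if
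\[
h\notin\Big\{-1,\ -\frac23,\ -\frac58,\ -\frac{13}{21},\ \dots\Big\}\cup\Big\{\frac{1-\sqrt5}2\Big\}.
\]
\end{example}

\begin{example}\label{imag}
Consider, with $Y_T$ prescribed,
\[
\dd y_t=-Z_t\,\dd t+Y_t\,\dd W_t-z_t\,\db B_t,\qquad \dd Y_t=z_t\,\dd t-y_t\,\db B_t+Z_t\,\dd W_t .
\]
Here $S=0$, $\cA_+=\{0\}$ and $\cA_-=\{\infty\}$, and there are no jumps inside $\cO$. Formula \eqref{ric} gives $V=-1/p-p^3$. In the reversed time $\tau=T-t$, the function $w=p^2$ satisfies $\dd w/\dd\tau=-2(1+w^2)$. Its spherical speed is at most $2$, with equality on the negative axis, which it follows from $0$ to $\infty$. The distance between these two points is $\pi/2$. Hence the equation is well posed if and only if $T<\pi/4$. The critical path $p=\mathrm i\sqrt{\tan2\tau}$ is imaginary, while all real paths move towards $0$.
\end{example}

\section{Applications to nonlinear forward-backward doubly stochastic systems}

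We return to \eqref{fbdsde}, with $y,Y\in\R^n$ and random coefficients. Let $\mathsf A(t)$ and $\mathsf N(t)\ge0$ be bounded, measurable, deterministic, real symmetric matrices of order $2+l+d$, with constant $(z,Z)$ blocks. They act on each of the $n$ components of $\xi=(y,Y,z,Z)$. Let $h\in\R$ and $\nu\ge0$.

We say that an FBDSDE belongs to the \emph{sector} $(\mathsf A,\mathsf N,h,\nu)$ if
\begin{equation}\label{sector}
\begin{gathered}
(F,f,G,g)(t,\xi)=\mathsf A\xi+\mathsf N^{1/2}\Phi\big(t,\mathsf N^{1/2}\xi\big)+\phi_t,\\
y_0=x,\qquad Y_T=hy_T+\nu\Psi(y_T)+\eta .
\end{gathered}
\end{equation}
Here $\Phi(t,\cdot)$ and $\Psi$ are random $1$-Lipschitz maps. We require that $\phi$ and $\Phi(\cdot,w)$ belong to $M^2$, that $\eta$ and $\Psi(w)$ belong to $L^2(\cF_T)$, and that $x\in L^2(\cF_0)$.

When $\mathsf N$ is uniformly positive, the first line of \eqref{sector} covers all Hamiltonian systems $(F,f,G,g)=\nabla_\xi H$ with $\nabla_\xi H(\cdot,0)\in M^2$ and $\mathsf A-\mathsf N\le\nabla^2_\xi H\le\mathsf A+\mathsf N$. The maps in \eqref{sector} need not be gradients, however.

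For $\sigma\in[-1,1]$, let $(L_\sigma)$ be the scalar linear equation \eqref{lin} with $(F,f,G,g)=(\mathsf A+\sigma\mathsf N)\xi$, initial slope $\infty$ and terminal slope $h+\sigma\nu$.

\begin{theorem}\label{nonlin}
Fix $n\ge1$ and a sector as above. Every FBDSDE in the sector has a unique solution in $M^2$ if and only if $(L_\sigma)$ satisfies condition (c) of Theorem \ref{main} for every $\sigma\in[-1,1]$.
\end{theorem}

\begin{proof}
The sector contains $n$ copies of $(L_\sigma)$ with arbitrary data, so the condition is necessary.

For the converse, first take $n=1$ and put $\mathcal H=M^2\oplus L^2(\cF_T)$. Given $\psi=(F,f,G,g,\eta)\in\mathcal H$, solve \eqref{fbdsde} with these processes as coefficients, $y_0=0$ and $Y_T=\eta$. Put $\mathcal K\psi=(y,Y,z,Z,y_T)$. The operator $\mathcal K$ is bounded. By \eqref{ito},
\[
\langle\psi,\mathcal K\psi'\rangle=\E\int_0^T\big(fY'+g\cdot Z'+f'Y+g'\cdot Z\big)\,\dd t ,
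\]
so it is self-adjoint.

Let $\mathbb A=\mathsf A\oplus h$ and $\mathbb N=\mathsf N\oplus\nu$. Equation $(L_\sigma)$ is well posed exactly when $1-(\mathbb A+\sigma\mathbb N)\mathcal K$ is invertible. By Theorem \ref{main}, this is so for all $|\sigma|\le1$. In particular the operator
\[
\mathcal G=\mathcal K(1-\mathbb A\mathcal K)^{-1}=(1-\mathcal K\mathbb A)^{-1}\mathcal K
\]
is bounded and self-adjoint, and
\[
1-(\mathbb A+\sigma\mathbb N)\mathcal K=(1-\sigma\mathbb N\mathcal G)(1-\mathbb A\mathcal K).
\]
For bounded operators, $1-UU'$ is invertible if and only if $1-U'U$ is. Hence $1-\sigma\mathbb N^{1/2}\mathcal G\mathbb N^{1/2}$ is invertible for all $\sigma\in[-1,1]$. By self-adjointness,
\[
\|\mathbb N^{1/2}\mathcal G\mathbb N^{1/2}\|<1 .
\]
This norm does not change when the operator acts on $n$ components.

Write $\bar\xi=(\xi,y_T)$. Equation \eqref{sector} is equivalent to
\[
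\bar\xi=\mathcal G\mathbb N^{1/2}\bar\Phi(\mathbb N^{1/2}\bar\xi)+\bar\xi^{\,0},
\]
where $\bar\xi^{\,0}$ solves $(L_0)$ with data $x,\phi,\eta$, and $\bar\Phi$ is the $1$-Lipschitz map given by $\Phi$ and by $w\mapsto\sqrt\nu\,\Psi(w/\sqrt\nu)$. (The latter is $0$ if $\nu=0$.) The resulting equation for $\mathbb N^{1/2}\bar\xi$ is a strict contraction, and its solution determines $\bar\xi$.
\end{proof}

A diagonal sector centred at zero gives a closed formula.

\begin{corollary}
Let $k>0$, $0<\kappa<1$ and $\nu\ge0$. Consider the FBDSDEs \eqref{fbdsde} with square integrable data, with a $\nu$-Lipschitz terminal function, and with coefficients whose increments in $\xi$ satisfy
\[
\frac{|\Delta F|^2+|\Delta f|^2}{k}+\frac{|\Delta G|^2+|\Delta g|^2}{\kappa}\le k\big(|\Delta y|^2+|\Delta Y|^2\big)+\kappa\big(|\Delta z|^2+|\Delta Z|^2\big).
\]
For any $n,d,l$, all these equations are uniquely solvable if and only if
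\begin{equation}\label{arctan}
kT+\arctan\kappa+\arctan\max(\kappa,\nu)<\frac\pi2 .
\end{equation}
\end{corollary}

\begin{proof}
Take $\mathsf A=0$, $h=0$ and $\mathsf N=\operatorname{diag}(k,k,\kappa I_l,\kappa I_d)$. For $(L_\sigma)$ we have
\[
\cC=\{p'=\sigma\kappa\}\cup\{p=1/(\sigma\kappa)\},\qquad V=\sigma k(1+p^2).
\]
By Proposition \ref{compute}(i), $\cA_+=\{\sigma\kappa\}$ and $\cA_-=\{1/(\sigma\kappa)\}$. So Riccati paths have no jumps, and their spherical speed is at most $k$. A path as in \eqref{ends} must travel, up to $2\varepsilon$, from $\{|p|\le\max(\kappa,\nu)\}$ to $\{|p|\ge1/\kappa\}$. Under \eqref{arctan} these sets are more than $kT$ apart, so (c) holds.

If \eqref{arctan} fails, choose $\sigma\in(0,1]$ for which equality holds with $(\sigma k,\sigma\kappa,\sigma\nu)$ in place of $(k,\kappa,\nu)$. The real solution of \eqref{ric} that starts from $\sigma\max(\kappa,\nu)$ then reaches $\cA_-$ in time $T$, and (c) fails.
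\end{proof}

\section{Linear quadratic doubly stochastic games}

Let $d=l=1$. We consider the two-player game of \cite[Section 6]{ZS}, in the case where the coefficients of the free dynamics are real scalars $a,b,c,\varrho$ with $|\varrho|<1$. The state $y_t\in\R^n$ satisfies
\begin{equation}\label{game}
\dd y_t=\big(ay_t+cz_t+L^1v^1_t+L^2v^2_t+f_0\big)\dd t+\big(by_t+\varrho z_t+g_0\big)\dd W_t-z_t\,\db B_t
\end{equation}
with $y_0=x$. Player $i$ chooses $v^i\in M^2$ so as to minimize
\[
J^i=\frac12\E\Big[\int_0^T\big(\langle R^iy,y\rangle+\langle P^iz,z\rangle+\langle N^iv^i,v^i\rangle+2\langle\phi^i,v^i\rangle\big)\dd t+\langle Q^iy_T,y_T\rangle\Big].
\]
All matrices are constant. The weights $R^i,P^i,Q^i$ are symmetric and nonnegative, and $N^i$ is positive definite. The game is called \emph{well posed} if it has a unique open-loop Nash equilibrium for all $x\in\R^n$ and all $f_0,g_0,\phi^1,\phi^2\in M^2$.

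Put $S^i=L^i(N^i)^{-1}(L^i)^{\mathsf T}$, and define the aggregated weights
\[
\mathsf R=\sum_iS^iR^i,\qquad \mathsf P=\sum_iS^iP^i,\qquad \mathsf Q=\sum_iS^iQ^i .
\]
They need not be symmetric, and they may have negative eigenvalues. We assume:

\begin{enumerate}
\item[(G)] The matrices $\mathsf R,\mathsf P,\mathsf Q$ are simultaneously similar to upper triangular matrices with real diagonal entries $r_j,s_j,q_j$, respectively, where $1\le j\le n$.
\end{enumerate}

For instance, (G) holds if two of them vanish and the third has real spectrum. Put $p_j^*=s_j/(1-\varrho^2)$, $m_j=\min(q_j,p_j^*)$ and
\begin{equation}\label{Vj}
V_j(p)=r_j+(2a+b^2)p-p^2+\frac{(c+b\varrho)^2}{1-\varrho^2}\,\frac{p^2}{p-p^*_j}.
\end{equation}
Define
\[
T_j=\int_{-\infty}^{m_j}\frac{\dd p}{-V_j(p)}\in(0,\infty]\quad\text{if }V_j<0\text{ on }(-\infty,m_j),
\]
and $T_j=\infty$ otherwise.

\begin{theorem}\label{nash}
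Under (G), the game \eqref{game} is well posed if and only if $T<\min_jT_j$. In that case the equilibrium is
\begin{equation}\label{equil}
v^i=-(N^i)^{-1}\big((L^i)^{\mathsf T}Y^i+\phi^i\big),
\end{equation}
where $Y^i_T=Q^iy_T$ and
\begin{equation}\label{adj}
\dd Y^i=-(aY^i+bZ^i+R^iy)\,\dd t-(cY^i+\varrho Z^i+P^iz)\,\db B+Z^i\,\dd W .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to scalar equations.}
For given controls, \eqref{game} and \eqref{adj} are uniquely solvable by Proposition \ref{pp}. By \eqref{ito}, the gradient of $J^i$ in $v^i$ is $N^iv^i+(L^i)^{\mathsf T}Y^i+\phi^i$. Since $J^i$ is convex in $v^i$, the equilibria are exactly the solutions of \eqref{equil}.

Let $\mathcal Bv=L^1v^1+L^2v^2$. Let $\mathcal Y^iw$ be the process $Y^i$ produced by zero data and the drift input $w$ in place of $\mathcal Bv$, and put
\[
\mathcal Tw=\big((N^i)^{-1}(L^i)^{\mathsf T}\mathcal Y^iw\big)_{i=1,2}.
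\]
The game is well posed if and only if $1+\mathcal T\mathcal B$ is invertible, that is, if and only if $1+\mathcal B\mathcal T$ is invertible.

Because $a,b,c,\varrho$ are scalars, $\mathcal B\mathcal Tw=\sum_iS^i\mathcal Y^iw$ solves \eqref{adj} with the aggregated weights. By (G), $1+\mathcal B\mathcal T$ is therefore similar to an upper triangular matrix of operators. Its $j$th diagonal entry is what remains, after the forward and backward equations are eliminated, of the scalar problem \eqref{lin} with
\begin{equation}\label{scalargame}
\begin{gathered}
f=ay-Y+cz,\qquad g=by+\varrho z,\qquad \zeta=\infty,\\
F=r_jy+aY+bZ,\qquad G=cY+s_jz+\varrho Z,\qquad h=q_j .
\end{gathered}
\end{equation}
This entry is invertible exactly when \eqref{scalargame} is well posed, and it is bounded below exactly when \eqref{apriori} holds. By Theorem \ref{main}, the two properties are equivalent.

If the triangular operator is invertible, its first diagonal entry is bounded below, hence invertible, and so the remaining block is invertible. By induction, the game is well posed if and only if all the problems \eqref{scalargame} are.

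\emph{Step 2: the Riccati paths.}
We drop the index $j$. For \eqref{scalargame}, condition \eqref{hyp} holds, and a finite slope jumps by $p\mapsto p^*+\varrho^2(p-p^*)$. Thus $\cA_+=\{p^*\}$ and $\cA_-=\{\infty\}$. In \eqref{ric},
\[
\vartheta=\frac{(c+b\varrho)p}{(1-\varrho^2)p-s},\qquad \theta=b+\varrho\vartheta ,
\]
which gives the vector field \eqref{Vj}. Condition (c) says that the paths starting at $(T,q)$ or sufficiently near $p^*$ are uniformly bounded. We use the reversed time $\tau=T-t$, and write $T^*$ for $T_j$.

If $T\ge T^*$, take the real solution that starts from $q$ when $q<p^*$, and from a point slightly below $p^*$ otherwise. It tends to $-\infty$ within time $T$. So (c) fails.

Let $T<T^*$. For small $\varepsilon>0$, the solution of
\[
\dd\underline p/\dd\tau=\min(V(\underline p),0),\qquad \underline p(0)=m-\varepsilon,
\]
is finite on $[0,T]$. It is nonincreasing and stays below $p^*$. With $u=p-p^*$, we can write $V=c_0+c_1u-u^2+c_2/u$, where the constants are real and $c_2\ge0$. Hence
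\[
\re V(p)\ge V(\re p)\qquad\text{when }\re p<p^* .
\]
Jumps preserve the inequality $\re p\ge\underline p$. By comparison, this inequality holds along every path that starts at $(T,q)$ or in $\{|p-p^*|<\varepsilon\}$. Thus $\re u$ is bounded below on these paths, and
\[
\frac{\dd|u|^2}{\dd\tau}=2\re(\bar uV)\le C(1+|u|^2).
\]
Jumps decrease $|u|$. So the paths are uniformly bounded, and (c) holds.
\end{proof}

If $r_j,s_j,q_j\ge0$ for all $j$, then every $T_j$ is infinite, and the game is well posed on every horizon. Nonnegativity of the individual weights is not enough.

\begin{example}
Let $n=2$, $a=b=c=0$, $\varrho=\frac12$, $N^i=1$ and $R^i=P^i=0$. Let $L^1,L^2$ be the two coordinate vectors, and let
\[
Q^1=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad Q^2=\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad\text{so that}\quad \mathsf Q=\begin{pmatrix}1&2\\2&1\end{pmatrix}.
\]
The eigenvalues of $\mathsf Q$ are $3$ and $-1$, and $V_j(p)=-p^2$. By Theorem \ref{nash}, the game is well posed exactly for $T<1$.

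For $T=1$, $x=(1,-1)$ and all other data zero, there is no equilibrium. Indeed, let $\bar y$ be the difference of the two components of $y$. Taking expectations in \eqref{game}, \eqref{equil} and \eqref{adj} would give $\E\bar y_1=2+\E\bar y_1$.

The commutation conditions in Section 6 of the first arXiv version of \cite{ZS} hold in this example, so the existence statement there needs a further hypothesis. Nonexistence at particular horizons is known for deterministic games \cite{Eis}. Here well-posedness fails at every $T\ge1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BG} L. Bartholdi and R. I. Grigorchuk, On the spectrum of Hecke type operators related to some fractal groups. \emph{Proc. Steklov Inst. Math.} 231 (2000), 1--41.

\bibitem{Dolph} C. L. Dolph, Nonlinear integral equations of the Hammerstein type. \emph{Trans. Amer. Math. Soc.} 66 (1949), 289--307.

\bibitem{Eis} T. Eisele, Nonexistence and nonuniqueness of open-loop equilibria in linear-quadratic differential games. \emph{J. Optim. Theory Appl.} 37 (1982), 443--468.

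\bibitem{Em} M. \'Emery, On the Az\'ema martingales. \emph{S\'eminaire de Probabilit\'es XXIII}, Lecture Notes in Math. 1372, Springer, 1989, 66--87.

\bibitem{Ham} S. Hamad\`ene, Nonzero sum linear-quadratic stochastic differential games and backward-forward equations. \emph{Stochastic Anal. Appl.} 17 (1999), 117--130.

\bibitem{HPW} Y. Han, S. Peng and Z. Wu, Maximum principle for backward doubly stochastic control systems with applications. \emph{SIAM J. Control Optim.} 48 (2010), 4224--4241.

\bibitem{HX} E. C. M. Hui and H. Xiao, Differential games of partial information forward-backward doubly stochastic differential equations and applications. arXiv:1108.3153.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.

\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: a unified approach. \emph{Ann. Appl. Probab.} 25 (2015), 2168--2214.

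\bibitem{Maw} J. Mawhin, Contractive mappings and periodically perturbed conservative systems. \emph{Arch. Math. (Brno)} 12 (1976), 67--73.

\bibitem{Meyer} P.-A. Meyer, \emph{Quantum Probability for Probabilists}. Lecture Notes in Math. 1538, Springer, 1993.

\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs. \emph{Probab. Theory Related Fields} 98 (1994), 209--227.

\bibitem{Peng} S. Peng, Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions. \emph{Stochastic Process. Appl.} 88 (2000), 259--290.

\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations. \emph{C. R. Math. Acad. Sci. Paris} 336 (2003), 773--778.

\bibitem{Ros} M. Rosenblum, On the operator equation $BX-XA=Q$. \emph{Duke Math. J.} 23 (1956), 263--269.

\bibitem{SW} J. Song and M. Wang, On mean-field control problems for backward doubly stochastic systems. \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), Paper 20.

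\bibitem{Yong} J. Yong, Linear forward-backward stochastic differential equations. \emph{Appl. Math. Optim.} 39 (1999), 93--119.

\bibitem{ZS} L. Zhang and Y. Shi, Maximum principle for forward-backward doubly stochastic control systems and applications. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011), 1174--1197; arXiv:1005.4129.

\bibitem{ZSG} Q. Zhu, Y. Shi and X. Gong, Solutions to general forward-backward doubly stochastic differential equations. \emph{Appl. Math. Mech. (English Ed.)} 30 (2009), 517--526.

\end{thebibliography}

\end{document}
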